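\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\En}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\Pol}{\mathcal P}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\noindent ESTIMATION OF THE COX--INGERSOLL--ROSS DRIFT FROM MANY MOMENTS: A SHARP THRESHOLD FOR STRONG CONSISTENCY
\vskip 5mm

\noindent Key Words: Cox--Ingersoll--Ross process, method of moments, spectral gap, local time, strong consistency.
\vskip 3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Let the solution of $dr_t=(a-br_t)dt+\sigma\sqrt{r_t}dW_t$ be observed on $[0,T]$. The estimator of $b$ that Dehtiar, Mishura and Ralchenko built from two empirical moments is the empirical Rayleigh quotient of a linear function. We minimize this quotient over polynomials of degree at most $n_T$, which uses $2n_T$ moments. For every choice of degrees, including $n_T=\infty$, the estimator changes only by $O_{\prob}(T^{-1}\log^2T)$. Nevertheless, for nondecreasing $n_T$ it is strongly consistent if and only if $c=\limsup \log n_T\cdot\log\log T/\sqrt{\log T}$ does not exceed $\pi$. Its almost sure lower limit equals $b\min\{1,\pi^2/c^2\}$. The results hold for all positive $a$, $b$, $\sigma$.
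\vskip 4mm

\noindent 1. INTRODUCTION

Let $a,b,\sigma>0$, let $W$ be a Wiener process, and consider the Cox--Ingersoll--Ross (CIR) process
\[
dr_t=(a-br_t)dt+\sigma\sqrt{r_t}\,dW_t,\qquad r_0>0.
\]
We observe its path on $[0,T]$ and regard $\sigma$ as known. The maximum likelihood estimator of $(a,b)$, studied by \citet{BK12}, requires $2a\ge\sigma^2$. \citet{DMR} removed this restriction. With $\bar r_T=\frac1T\int_0^Tr_t\,dt$, their estimator is
\[
\tilde b_T=\frac{\frac{\sigma^2}{2}\int_0^Tr_t\,dt}{\int_0^T(r_t-\bar r_T)^2dt},\qquad \tilde a_T=\tilde b_T\,\bar r_T,
\]
and they proved that it is strongly consistent for all positive parameters. \citet{PrR} obtained its asymptotic normality. \citet{PoR} proved that all moments of the normalized error converge, also in the more general CKLS model.

This estimator uses the first two moments of the path, and there is a natural way to give it more. Let $\Pol_n$ be the space of polynomials of degree at most $n$, and put
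\begin{equation}\label{def}
b_T^{(n)}=\min_{f\in\Pol_n\setminus\Pol_0}
\frac{\frac{\sigma^2}{2}\int_0^Tr_tf'(r_t)^2dt}{\int_0^T\bigl(f(r_t)-\frac1T\int_0^Tf(r_s)ds\bigr)^2dt},
\qquad a_T^{(n)}=b_T^{(n)}\,\bar r_T .
\end{equation}
Then $b_T^{(1)}=\tilde b_T$, and $b_T^{(n)}$ is the least generalized eigenvalue of two $n\times n$ matrices formed from the integrals $\int_0^Tr_t^j\,dt$, $j\le2n$. If time averages are replaced with stationary expectations, the minimum equals $b$ for every $n$, because $b$ is the spectral gap of the generator and the corresponding eigenfunction is linear. We also put $b_T^{(\infty)}=\inf_nb_T^{(n)}$ and $a_T^{(\infty)}=b_T^{(\infty)}\bar r_T$. Thus $1/b_T^{(\infty)}$ is the best constant in the weighted Poincar\'e inequality for the occupation measure of the path. We ask how many moments can be used before strong consistency is lost.

The construction \eqref{def} is an instance of a known method. Spectral estimation of scalar diffusions was developed by \citet{HST} and \citet{GHR}. Galerkin projection of the empirical Dirichlet form is used by \citet{Klus} and \citet{NKBC}, and error bounds for data-driven Galerkin approximations are given by \citet{LLLK}. The closest result that we know is due to \citet{PV}. They estimate the Poincar\'e constant from $m$ independent observations by a kernel Rayleigh quotient. Under a compactness assumption they prove strong consistency when a regularization parameter tends to zero more slowly than $m^{-1/2}$. These convergence results give sufficient conditions. We have not found a necessary and sufficient condition for strong consistency along a continuous path, or a treatment of the unregularized estimator $b_T^{(\infty)}$.

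We obtain both for the CIR process. For convergence in probability, and for asymptotic normality, the degree need not be restricted at all (Theorem~\ref{th:weak}). For almost sure convergence the critical degree is
\[
\exp\left\{\frac{\pi\sqrt{\log T}}{\log\log T}\right\},
\]
whatever the parameters, and we find the lower limit of the estimator beyond this threshold (Theorem~\ref{th:main}).

The reason for the difference is as follows. Occasionally the process passes a record level almost monotonically and leaves very little local time there. If it then stays above this level for a while, a polynomial that changes only in the thin layer has a small Rayleigh quotient. We measure this effect by a product of mass and resistance, as in the criterion of \citet{Muck} for Hardy's inequality. The thin layers are approximate points of increase. Exact ones do not exist \citep{DEK}, and the idea of studying them through local times is found in \citet{Knight}.

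Section~2 collects the facts on local times that we need. Section~3 deals with convergence in probability and in distribution. The threshold is established in Section~4.
\vskip 3mm

\noindent 2. PRELIMINARIES

Put $\alpha=2a/\sigma^2$ and $X_t=2b\sigma^{-2}r_{t/b}$. The process $X$ starts from a point $x_0>0$ and has generator $xf''+(\alpha-x)f'$. Its stationary density and a scale function are
\[
p(x)=\frac{x^{\alpha-1}e^{-x}}{\Gamma(\alpha)},\qquad u(x)=\int_{x_0}^x\frac{dy}{2yp(y)}.
\]
Let $F(x)=\int_0^xp$ and $\bar F=1-F$. Below, $C$ denotes positive constants that may depend on the model and on fixed auxiliary parameters. As $x\to\infty$,
\begin{equation}\label{asy}
u(x)\sim u'(x)=\tfrac12\Gamma(\alpha)x^{-\alpha}e^x,\qquad u(x)\bar F(x)\sim u(x)p(x)\sim\frac1{2x}.
\end{equation}
Near zero, $F(x)\le Cx^\alpha$. If $\alpha<1$, then $u$ is bounded near zero. If $\alpha\ge1$, then $u(0+)=-\infty$ and $|u(x)|\le Cx^{1/2-\alpha}$ near zero.

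Write the occupation measure of $X$ on $[0,T]$ as $\nu_T(dx)=L_T(x)p(x)dx$, where the local time $L_T(x)$ is continuous in $(T,x)$ for $x>0$. Denote
\begin{gather*}
\rho_T(x)=\frac{L_T(x)}{u'(x)},\qquad \mu_T(x)=\nu_T((x,\infty))=\int_x^\infty\frac{\rho_T(y)}{2y}dy,\qquad M_T=\max_{t\le T}X_t,\\
\theta_z=\inf\{t:X_t=z\},\qquad \tau_l=\inf\{t:L_t(x_0)>l\},\\
\En_T(f;A)=\int_Axf'^2\,d\nu_T=\frac12\int_Af'^2\rho_T\,dx,\qquad
\V_T(f)=\min_{s\in\mathbb R}\int(f-s)^2d\nu_T .
\end{gather*}
We omit $A$ when it is the whole half-line. Let $\lambda_T^{(n)}$ be the infimum of $\En_T(f)/\V_T(f)$ over nonconstant polynomials of degree at most $n\le\infty$. Both forms are positive on such polynomials, since $\nu_T$ has a density. A change of variables gives
\begin{equation}\label{scale}
b_T^{(n)}=b\,\lambda^{(n)}_{bT}.
\end{equation}
By \citet{DMR}, $\lambda_T^{(1)}\to1$ and $\bar r_T\to a/b$ a.\,s. Throughout, $Z$ is a standard planar Brownian motion, started from the origin unless stated otherwise.

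\begin{prop}\label{prop}
\begin{enumerate}[1)]
\item If $f$ is Lipschitz and $\int fp=0$, then
\begin{equation}\label{lag}
\int f^2p\le\frac12\int xf'^2p+\frac1{2\alpha}\Bigl(\int xf'p\Bigr)^2\le\int xf'^2p .
\end{equation}
\item Let the diffusion start from $y>0$ and be stopped on hitting $z>0$. Its local times at the points $x$ between $y$ and $z$ have the joint law of $|Z_{|u(z)-u(x)|}|^2$.
\item On each side of $x_0$, the process $L_{\tau_l}(x)$ has the law of $Q_{|u(x)|}$, where $Q$ is a squared Bessel process of dimension zero with $Q_0=l$. The process $Q$ is a martingale absorbed at zero, $d\langle Q\rangle_v=4Q_vdv$, and
\[
\E(Q_v-l)^2=4lv,\qquad \prob(Q_v>0)=1-e^{-l/(2v)} .
\]
\item The process $\tau_l$ is a subordinator with $\E\tau_l=l$ and $\E(\tau_l-l)^2\le Cl$.
\end{enumerate}
\end{prop}

Statement 1) follows by expansion in Laguerre polynomials, whose eigenvalues are $0,1,2,\dots$, and from the identity $\int(x-\alpha)fp=\int xf'p$ \citep[Sec.~2.7.3]{BGL}. Statements 2) and 3) are the Ray--Knight theorems \citep[Ch.~XI, \S\S1--2]{RY}, applied to the time-changed Brownian motion $2u(X)$, whose semimartingale local time is $2L$. For $\alpha<1$ this Brownian motion is reflected at $2u(0)$. Reflection amounts to deleting the excursions below that level and does not affect the statements. Statement 4) follows from the strong Markov property, the equality $\tau_l=\int L_{\tau_l}p$, statement 3) and Minkowski's inequality.

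For an interval $B=[x_-,x_+]$ containing $x_0$, let $f_B$ be the continuous function that equals $f$ on $B$ and is constant on each side of $B$. Put $e_B(f)=\int_Bxf'^2p$.

\begin{lem}\label{l:det}
Let $f$ be a polynomial with $\int f_Bp=0$. Then
\begin{equation}\label{ends}
\int f_B^2p\le e_B(f),\qquad f(x_\pm)^2\le C(1+|u(x_\pm)|)\,e_B(f).
\end{equation}
If $x_+\le M_T$, then for every polynomial $f$ and every positive measurable function $w$ on $[x_+,M_T)$,
\begin{equation}\label{hardy}
\int_{x_+}^\infty(f-f(x_+))^2d\nu_T\le\int_{x_+}^{M_T}f'^2w\,dx\cdot\int_{x_+}^{M_T}\frac{\mu_T}{w}\,dx .
\end{equation}
\end{lem}

\begin{proof}
The first bound is \eqref{lag}. Next, $f(x_+)=\int_Bf'F$ and $f(x_-)=-\int_Bf'\bar F$. The Cauchy--Schwarz inequality gives the second bound, because $F^2u'$ is integrable at zero and $\bar F^2u'$ is integrable at infinity. To get \eqref{hardy}, integrate the inequality $(f(y)-f(x_+))^2\le\int_{x_+}^{M_T}f'^2w\cdot\int_{x_+}^yw^{-1}$ with respect to $\nu_T(dy)$.
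\end{proof}
\vskip 3mm

\noindent 3. ASYMPTOTIC NORMALITY FOR ARBITRARY DEGREES

We first show that at a deterministic time the higher moments have almost no effect.

\begin{thm}\label{th:weak}
For all $a,b,\sigma>0$,
\[
0\le\tilde b_T-b_T^{(\infty)}=O_{\prob}\bigl(T^{-1}\log^2T\bigr),\qquad T\to\infty.
\]
\end{thm}

\begin{proof}
1. Put $\varepsilon_T=T^{-1/2}\log T$, $U=T/\sqrt{\log T}$ and $B=\{|u|\le U\}=[x_-,x_+]$. Then $x_+\sim\log T$. If $\alpha<1$, then $x_-=0$ for large $T$, and the terms concerning $[0,x_-)$ are absent. If $\alpha\ge1$, then $x_-\le CU^{-1/\alpha}$. By \eqref{asy} and the bounds following it,
\begin{gather*}
\kappa:=\sup_{x\ge x_+}u\bar F+\sup_{x\le x_-}|u|F=O(1/\log T),\\
\int_B(1+x)^2|u|p=O(\log^2T),\qquad \int_{B^c}(1+x)^2p=O(\varepsilon_T^2).
\end{gather*}
Let $l_\pm=T(1\pm\varepsilon_T)$. By Proposition~\ref{prop}, with probability tending to one we have $\tau_{l_-}\le T\le\tau_{l_+}$ and $L_T=L_{\tau_{l_-}}$ outside $B$. Indeed, the probability that local time accrues outside $B$ between $\tau_{l_-}$ and $\tau_{l_+}$ is at most $(l_+-l_-)/U\to0$. Doob's inequality gives $\E\sup_B(L_{\tau_l}-l)^2\le ClU$. Using also the mean and the variance of $Q$ and the monotonicity of $L$ in time, we obtain
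\begin{gather}
\sup_B|L_T/T-1|=o_{\prob}(1),\label{w1}\\
\int_B(1+x)^2(L_T/T-1)^2p+\int_{B^c}(1+x)^2(1+L_T/T)p=O_{\prob}(\varepsilon_T^2).\label{w2}
\end{gather}
Write $\bar\nu=\nu_T/T$ and $\bar X=\int x\,d\bar\nu$. By \eqref{w2}, $\bar X-\alpha=O_{\prob}(\varepsilon_T)$.

2. Let $g$ be a polynomial with $\int g_Bp=0$ and $\En_T(g)=T$. All estimates below are uniform in $g$. By \eqref{w1}, $e_B(g)\le1+o_{\prob}(1)$. For $t=\tau_{l_-}$ and $x>x_0$, the martingale property of $Q$ yields $\E[\mu_t(x)\mid L_t(x)]=L_t(x)\bar F(x)$. Hence
\[
\E\int_{x_+}^\infty\frac{\mu_t}{\rho_t}\ind_{\rho_t>0}\,dx
=\int_{x_+}^\infty\bar F(x)\prob(L_t(x)>0)\,du(x)
\le\kappa\int_U^\infty\min\Bigl\{1,\frac Tv\Bigr\}\frac{dv}v\to0 .
\]
Now \eqref{hardy} with $w=\rho_T$ gives $\int_{x_+}^\infty(g-g(x_+))^2d\bar\nu=o_{\prob}(1)$. Moreover, \eqref{ends} gives $g(x_+)^2\bar\nu((x_+,\infty))=O_{\prob}(U\bar F(x_+))=o_{\prob}(1)$. The same argument applies to the left of $B$, with $F$ in place of $\bar F$. Thus
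\begin{equation}\label{w3}
\int_{B^c}g^2d\bar\nu=o_{\prob}(1).
\end{equation}

3. Suppose in addition that $\int xg'\,d\bar\nu=0$. By \eqref{w2} and the Cauchy--Schwarz inequality,
\[
\int(x-\alpha)g_Bp=\int_Bxg'p=\int_Bxg'(1-L_T/T)p-\int_{B^c}xg'\,d\bar\nu=O_{\prob}(\varepsilon_T).
\]
Therefore \eqref{lag}, \eqref{w1} and \eqref{w3} imply $\int g^2d\bar\nu\le\frac12+o_{\prob}(1)$. The difference between $\int(x-\alpha)g\,d\bar\nu$ and $\int(x-\alpha)g_Bp$ equals
\[
\int_B(x-\alpha)g\,(L_T/T-1)p+\int_{B^c}(x-\alpha)g\,d\bar\nu-\int_{B^c}(x-\alpha)g_Bp,
\]
which is also $O_{\prob}(\varepsilon_T)$ by \eqref{w2}. It follows that $\int(x-\bar X)g\,d\bar\nu=O_{\prob}(\varepsilon_T)$.

Up to an additive constant, every polynomial has the form $f=sx+tg$ with $g$ as above. Then $\En_T(f)/T=s^2\bar X+t^2$, whereas
\begin{align*}
\V_T(f)/T&\le s^2\bar X/\lambda_T^{(1)}+|st|\,O_{\prob}(\varepsilon_T)+t^2\bigl(\tfrac12+o_{\prob}(1)\bigr)\\
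&\le s^2\bar X\bigl(1/\lambda_T^{(1)}+O_{\prob}(\varepsilon_T^2)\bigr)+t^2\bigl(\tfrac34+o_{\prob}(1)\bigr).
\end{align*}
Since $\lambda_T^{(1)}\to1$, we get $1/\lambda_T^{(\infty)}\le1/\lambda_T^{(1)}+O_{\prob}(\varepsilon_T^2)$. It remains to use \eqref{scale}.
\end{proof}

For $n_T=1$ the next statement is due to \citet{PrR}, see also \citet[Thm.~2.1 and Rem.~2.2]{PoR}. The general case follows from Theorem~\ref{th:weak}, because $b_T^{(\infty)}\le b_T^{(n)}\le\tilde b_T$.

\begin{cor}
For arbitrary, possibly random, degrees $1\le n_T\le\infty$, the vector $\sqrt T\,(a_T^{(n_T)}-a,\ b_T^{(n_T)}-b)$ converges in distribution to the centered normal law with covariance matrix
\[
\begin{pmatrix}a(2a+\sigma^2)/b&2a+\sigma^2\\ 2a+\sigma^2&2b(a+\sigma^2)/a\end{pmatrix}.
\]
\end{cor}
\vskip 3mm

\noindent 4. THE THRESHOLD FOR STRONG CONSISTENCY

An almost sure statement must also cover the random times at which records are set. We prepare it with five lemmas. The first concerns the functional
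\[
H_\delta(s,t)=\int_s^t\frac{dv}{|Z_v|^2+\delta},
\]
which will represent the resistance of an interval that has been crossed once, as seen by polynomials of degree about $1/\delta$.

\begin{lem}\label{l:planar}
Fix $0<s<t$, $\eta\in(0,1)$ and $\gamma>0$. Write $H=H_\delta(s,t)$ and $N=\log(1/\delta)$, and let $O_\delta$ be the Lebesgue measure of $\{v\in[0,t]:|Z_v|^2\le\delta\}$. For all sufficiently small $\delta$,
\begin{gather}
\E H\le CN,\qquad \E\exp\Bigl\{\frac{(1-\eta)\pi^2H}{2N^2}\Bigr\}\le1+\frac CN,\label{p1}\\
\E\exp\{O_\delta/(C\delta N)\}\le2,\label{p2}\\
\prob\bigl(H\ge\gamma N^2\log N\bigr)\ge N^{-1-\pi^2\gamma/2-\eta}.\label{p3}
\end{gather}
\end{lem}

\begin{proof}
1. Put $V(z)=(|z|^2+\delta)^{-1}$. For $v\ge s$ the density of $Z_v$ is bounded, so $\E V(Z_v)\le CN$ and $\E H\le CN$. Let $\xi_\delta(z)=\frac12\log(1+|z|^2/\delta)$ and $\xi=1+\xi_\delta-\xi_1$. Then $|\nabla\xi_\delta|^2=|z|^2V^2$ and $\Delta\xi_\delta=2\delta V^2$. Moreover,
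\[
1\le\xi\le1+N/2,\qquad |\nabla\xi|^2\ge|z|^2V^2-2,\qquad \Delta\xi\ge2\delta V^2-2 .
\]
Take $\omega=\sqrt{1-\eta}\,\pi/N$ and $\phi=\cos(\omega\xi)$. For small $\delta$ we have $1/C\le\phi\le1$ and $\omega\le\tan(\omega\xi)\le C$. Hence
\[
\Delta\phi/\phi=-\omega^2|\nabla\xi|^2-\omega\tan(\omega\xi)\Delta\xi\le-\omega^2V+C\omega .
\]
By It\^o's formula, $\phi(Z_v)\exp\{\frac12\omega^2H_\delta(0,v)-C\omega v\}$ is a supermartingale. So $\E e^{\omega^2H_\delta(0,t)/2}\le C$ for every starting point. The Markov property now gives
\[
\E e^{\omega^2H/2}-1=\frac{\omega^2}2\,\E\int_s^tV(Z_v)e^{\omega^2H_\delta(v,t)/2}dv\le C\omega^2\,\E H\le\frac CN .
\]

2. For every starting point, $\E O_\delta\le\int_0^t\min\{1,\delta/(2v)\}dv\le C\delta N$. By the lemma of \citet{Khas}, a nonnegative integral functional with mean at most $1/2$ from every starting point has exponential moment at most $2$. This proves \eqref{p2}.

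3. Fix a small $\varepsilon>0$ and put $\varrho=N^{-\varepsilon}$. With probability at least $\varrho^2/C$ we have $\varrho/4\le|Z_s|\le\varrho/3$. After time $s$, the process $\log|Z|$ is a linear Brownian motion in the clock $\int|Z_v|^{-2}dv$. The interval $[\frac12\log(\delta/\varepsilon),\log\varrho]$ has length $\Lambda\sim N/2$. While $\log|Z|$ lies in it, $V(Z)\ge|Z|^{-2}/(1+\varepsilon)$.

The linear Brownian motion reaches the left end before the right end with probability at least $1/\Lambda$. The time it then spends in the interval before reaching the right end has the law of the exit time of a standard Brownian motion from $[-\Lambda,\Lambda]$. This time exceeds $R$ with probability at least $\exp\{-\pi^2R/(8\Lambda^2)\}$. Take $R=(1+\varepsilon)\gamma N^2\log N$. On the intersection of these events, $H\ge\gamma N^2\log N$ unless $|Z|\le\varrho$ throughout $[s,t]$. Consequently,
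\[
\prob(H\ge\gamma N^2\log N)\ge N^{-2\varepsilon-1-(1+\varepsilon)\pi^2\gamma/2-o(1)}-C\exp\{-N^{2\varepsilon}/C\},
\]
and \eqref{p3} follows.
\end{proof}

The second lemma is an inequality of Remez type. For an interval $I$, let $I^*$ be the concentric interval of length $3|I|$.

\begin{lem}\label{l:remez}
There is an absolute constant $c_0>0$ such that $\int_Ig^2\le2\int_{I^*\setminus E}g^2$ for all $g\in\Pol_n$ and all measurable $E\subset I^*$ with $|E|\le c_0|I|/n$.
\end{lem}

\begin{proof}
The orthonormal Legendre polynomials are bounded in absolute value by $C(1-x^2)^{-1/4}$ \citep[Thm.~7.3.3]{Szego}. Therefore, for $y<x<y'$,
\[
g(x)^2\le\frac{Cn}{\sqrt{(x-y)(y'-x)}}\int_y^{y'}g^2 .
\]
The average of $\int_E|x-y|^{-1/2}|y'-x|^{-1/2}dx$ over $y$ in the left third and $y'$ in the right third of $I^*$ is at most $C|E|/|I|$. If $c_0$ is small, some such pair thus satisfies $\int_{E\cap[y,y']}g^2\le\frac12\int_y^{y'}g^2$. Since $I\subset[y,y']\subset I^*$, the claim follows.
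\end{proof}

Next we describe the range where the local time is close to its mean. Fix $\eta\in(0,1/100)$. For a large integer $k$, redefine $x_-=e^{-k/(2\alpha)}$, and let $x_+$ be the largest integer with $u(x_+)\le e^kk^{-\eta}$. By \eqref{asy}, $u(x_+)\asymp e^kk^{-\eta}$ and $x_+=k+O(\log k)$.

\begin{lem}\label{l:bulk}
Almost surely, for all large $k$ and uniformly in $T\in[e^k,e^{k+1}]$,
\begin{gather}
\sup_{[x_-,\,x_++1]}|L_T/T-1|=o(1),\qquad \nu_T([0,x_-])\le e^{3k/4},\label{b1}\\
1\le M_T-x_+\le C\log k,\qquad \sup_{x\ge x_+}\rho_T(x)\le Ck^\eta .\label{b2}
\end{gather}
In particular, $M_T=\log T+O(\log\log T)$, and
\begin{equation}\label{b3}
\mu_T(x)\le Ck^{\eta-1}(M_T-x),\qquad x_+\le x\le M_T .
\end{equation}
\end{lem}

\begin{proof}
1. Fix $\varepsilon\in(0,1)$. Until $Q$ leaves $[(1-\varepsilon)l,(1+\varepsilon)l]$, we have $d\langle Q\rangle_v\le8l\,dv$. By the exponential martingale inequality, it leaves this interval before time $l(\log l)^{-\eta/2}$ with probability at most $2\exp\{-\varepsilon^2(\log l)^{\eta/2}/16\}$. These bounds are summable along $l_j=(1+\varepsilon)^j$. Since $\tau_l/l\to1$, for large $T\in[l_j,l_{j+1}]$ we have $\tau_{l_{j-1}}\le T\le\tau_{l_{j+2}}$. Also, $|u|\le CT(\log T)^{-\eta}$ on $[x_-,x_++1]$. As $\varepsilon$ is arbitrary, the Borel--Cantelli lemma gives the first part of \eqref{b1}. In particular, $M_T\ge x_++1$.

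2. Take $l=e^{k+2}$, so that eventually $T\le\tau_l$. We have $\E\nu_{\tau_l}([0,x_-])=lF(x_-)\le Ce^{k/2}$ and $\prob(Q_{lk^2}>0)\le k^{-2}$. This gives the second part of \eqref{b1} and the bound $u(M_T)\le lk^2$, whence $M_T-x_+\le C\log k$.

By comparison with dimension one, we can arrange that $Q_v\le(\sqrt l+\beta_v)^2$ for a Brownian motion $\beta$. Splitting into dyadic time intervals shows that the probability that $\beta_v^2>k^\eta v$ for some $v\in[1,lk^2]$ is at most $Ck\exp\{-k^\eta/4\}$. So eventually $L_T(x)\le2l+2k^\eta u(x)\le Ck^\eta u'(x)$ for all $x\ge x_+$. This proves \eqref{b2}, and \eqref{b3} follows by integration.
\end{proof}

The following lemma controls the range above $x_+$ at all times simultaneously. For $c>0$ write
\[
n(c,k)=\bigl\lfloor\exp\{c\sqrt k/\log k\}\bigr\rfloor .
\]

\begin{lem}\label{l:top}
Let $c>0$ and $K>\max\{1,c^2/\pi^2\}$, and let $\eta$ be sufficiently small. Almost surely, as $k\to\infty$, uniformly in $T\in[e^k,e^{k+1}]$ and $f\in\Pol_{n(c,k)}$,
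\[
\int_{x_+}^\infty(f-f(x_+))^2d\nu_T\le K\En_T(f;[x_+,\infty))+o(1)\En_T(f).
\]
\end{lem}

\begin{proof}
Write $n=n(c,k)$ and $G=[x_+,x_++\log^2k]$. Choose the integer $i_0$ so that $h=2^{-i_0}\in(k^{-2\eta}/2,k^{-2\eta}]$. For $i\ge i_0$ put
\[
\delta_i=n^{-1}(ki)^{-4},\qquad N_i=\log(1/\delta_i),\qquad N=N_{i_0}\sim c\sqrt k/\log k .
\]
For large $k$ we have $N_i\le ki$ and $N_i\le N+4(i-i_0)$. A closed dyadic subinterval of $G$ of length $h$ is called a \emph{block}. A union of at most three consecutive blocks is called a \emph{segment}. There are at most $k^{3\eta}$ segments.

Let $J=[y,y']$ be a dyadic subinterval of $G$ of length $2^{-i}\le h$, or a segment, in which case we take $i=i_0$. Put $m=2^{-i}$ and
\[
\rho_J=\rho_{\theta_{y'+m}},\qquad R(J)=\int_J\frac{dx}{\rho_J(x)+2m\delta_i}.
\]
By Proposition~\ref{prop} and Brownian scaling, $\rho_J$ has on $[y-m,y'+m]$ the law of
\begin{equation}\label{rep}
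\frac{m}{q(x)}|Z_{v(x)}|^2,\qquad q(x)=\frac{u'(x)}{u'(y)}=1+o(1),\qquad v(x)=\frac1m\int_x^{y'+m}q .
\end{equation}
After the substitution $v=v(x)$, the integrand of $R(J)$ becomes $(|Z_v|^2+2q\delta_i)^{-1}$. Thus $R(J)$ is stochastically dominated by $H_{\delta_i}(1/2,5)$.

1. \emph{Estimates for all dyadic intervals.} Let $I\subset G$ be dyadic, $|I|=2^{-i}\le h$, and let $E_I=\{x\in I^*:\rho_I(x)\le k|I|\delta_i\}$. By \eqref{rep} and \eqref{p2} with $\delta=2k\delta_i$, outside an event of probability $2e^{-ki}$ we have
\[
|E_I|\le C|I|\,k\delta_iN_i\cdot ki\le c_0|I|/n .
\]
By \eqref{p1}, $R(I)>N_i^2(i+\log k)$ has probability at most $2e^{-2i}k^{-2}$. There are at most $2^i\log^2k$ intervals of length $2^{-i}$. By the Borel--Cantelli lemma and Lemma~\ref{l:remez}, a.\,s.\ for large $k$, for all these intervals and all $f\in\Pol_n$,
\begin{equation}\label{all}
R(I)\le N_i^2(i+\log k),\qquad |I|\delta_i\int_If'^2\le\frac2k\int_{I^*}f'^2\rho_I .
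\end{equation}

2. \emph{Reduction to blocks of large resistance.} Let $\mathcal D_T$ be the family of maximal dyadic intervals $I\subset[x_+,M_T]$ with $|I|\le h$ and $\sup I+2|I|\le M_T$. These intervals tile $[x_+,M_T)$, lie in $G$ by \eqref{b2}, and satisfy $\rho_T\ge\rho_I$. If $|I|<h$, maximality gives $3|I|\le M_T-\inf I<6|I|$. Hence there are at most three intervals of each length less than $h$, and the intervals $I^*$ have bounded overlap.

Define $w=\rho_T+2|I|\delta_i$ on each $I\in\mathcal D_T$ of length $2^{-i}$. By \eqref{all},
\[
\frac12\int_{x_+}^{M_T}f'^2w\le\En_T(f;[x_+,\infty))+\frac Ck\En_T(f).
\]
In view of \eqref{hardy}, it suffices to prove that
\begin{equation}\label{goal}
2\int_{x_+}^{M_T}\frac{\mu_T}w\,dx\le K+o(1).
\end{equation}
By \eqref{b3} and \eqref{all}, the intervals shorter than $h$ contribute at most
\[
Ck^{\eta-1}\sum_{i>i_0}2^{-i}N_i^2(i+\log k)\le Ck^{\eta-1}hN^2\log k=o(1).
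\]
Call a block $I\in\mathcal D_T$ \emph{active} if $\int_Iw^{-1}>k^{1-6\eta}$. Since $\mu_T(x_+)\le k^{2\eta-1}$, the other blocks contribute at most $2k^{-\eta}$. It remains to show that the active blocks contribute at most $K$.

3. \emph{Estimates for one segment.} For a segment $J=[y,y']$, let $S(J)$ be the time from $\theta_{y'+h}$ to the next visit to $y-h$. It is independent of $R(J)$. Define $R'(J)$ in the same way as $R(J)$, but with $\rho$ taken at time $\theta_{y'+h}+S(J)$. Put
\[
\bar S(J)=S(J)+1/k,\qquad Y(J)=2\bar S(J)R(J).
\]
The process $\exp\{X_t/2+\int_0^t(X_s/4-\alpha/2)ds\}$ is a positive local martingale, and $X\ge x_+-1\sim k$ during the passage that defines $S(J)$. Optional stopping and \eqref{p1} show that the independent variables
\[
A=(1-\eta)k\bar S(J)/4,\qquad A'=(1-\eta)\pi^2R(J)/(2N^2)
\]
satisfy $\E e^A\le C$ and $\E(e^{A'}-1)\le C/N$. Also $\E R(J)\le CN$. By Markov's inequality, for large $k$,
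\begin{gather}
\prob\bigl(R(J)>k^{1-6\eta}\bigr)\le k^{-1/2+6\eta},\qquad
\prob\Bigl(R(J)>\frac{k}{80\log k}\Bigr)\le k^{-1/2-1/(20c^2)},\label{e1}\\
\prob\bigl(\bar S(J)>10k^{-1}\log k\bigr)\le k^{-2}.\label{e2}
\end{gather}
The inequality $Y(J)>K$ means that $AA'>\ell^2$, where
\[
\ell=\frac{(1-\eta)\pi\sqrt{Kk}}{4N}\sim\frac{(1-\eta)\pi\sqrt K}{4c}\log k .
\]
In that case either $A>\ell^2$, or $A'>1$ and $A+A'>2\ell$. The latter alternative implies $e^A(e^{A'}-1)\ge e^{2\ell}/2$. Therefore
\begin{equation}\label{e3}
\prob(Y(J)>K)\le Ce^{-\ell^2}+CN^{-1}e^{-2\ell}\le k^{-1/2-(1-\eta)\pi\sqrt K/(2c)+o(1)} .
\end{equation}
Finally, apply statement 2) of Proposition~\ref{prop} to the upward and the downward passage. At time $\theta_{y'+h}+S(J)$, the value of $\rho$ at each point of $J$ is a sum of two independent exponential variables with means at least $h$. Its moment of order $-3/2$ is thus at most $Ch^{-3/2}$. By Minkowski's inequality, $\E R'(J)^{3/2}\le C$, and so
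\begin{equation}\label{e4}
\prob\bigl(R'(J)>k^{1-6\eta}\bigr)\le Ck^{-3/2+9\eta}.
\end{equation}

4. \emph{Estimates for all segments.} Call a block $I$ \emph{thin} if $R(I)>k^{1-6\eta}$, and \emph{very thin} if $R(I)>k/(80\log k)$. The variable $R(I)$ depends only on the path between $\theta_{\inf I}$ and $\theta_{\sup I+h}$. Hence these variables are independent for pairwise disjoint, that is, distinct and nonadjacent, blocks. Choose $\eta<1/100$ so small that
\[
12\eta<\frac1{20c^2},\qquad \frac{(1-\eta)\pi\sqrt K}{2c}>\frac12+3\eta .
\]
This is possible because $K>c^2/\pi^2$. Almost surely, for large $k$:
\begin{enumerate}[(i)]
\item there are no three pairwise disjoint thin blocks;
\item no thin block is disjoint from a very thin block;
\item every segment satisfies $\bar S(J)\le10k^{-1}\log k$, $Y(J)\le K$ and $R'(J)\le k^{1-6\eta}$.
\end{enumerate}
Indeed, by \eqref{e1}, (i) and (ii) fail with probabilities at most $k^{-3/2+27\eta}$ and $k^{-1+12\eta-1/(20c^2)}$. For (iii), multiply \eqref{e2}--\eqref{e4} by $k^{3\eta}$. All these bounds are summable.

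5. \emph{The active blocks.} Fix $T$, and let $J=[y,y']$ be a segment made of active blocks. Since $\int_Jw^{-1}>R'(J)$ and local time increases with time, we have $\theta_{y'+h}\le T<\theta_{y'+h}+S(J)$. By \eqref{b2}, the time spent above $y$ before $\theta_{y'+h}$ is at most $Chk^{\eta-1}\le1/k$. Thus $\mu_T(y)\le\bar S(J)$, and
\[
2\int_J\frac{\mu_T}w\,dx\le Y(J).
\]
Active blocks are thin, so by (i) there are at most four of them. If none is very thin, each has $Y\le1/4$ by (iii), and their total contribution is at most $1$. If one is very thin, then by (ii) the active blocks form a single segment, which contributes at most $K$ by (iii). This proves \eqref{goal}.
\end{proof}

The last lemma shows that the constant $c^2/\pi^2$ cannot be improved.

\begin{lem}\label{l:bad}
Let $c>0$ and $0<K<c^2/\pi^2$. There is a positive integer $D$ with the following property. Let $\mathcal Z$ be a deterministic set of positive multiples of $D$ with $\sum_{z\in\mathcal Z}1/z=\infty$. Then a.\,s., for infinitely many $z\in\mathcal Z$, there is a time $T$ such that
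\[
\log T=z+O(\log z),\qquad \lambda_T^{(n(c,z))}\le(1+o(1))/K .
\]
\end{lem}

\begin{proof}
1. \emph{A thin layer followed by a long stay.} For large $z$ put
\begin{gather*}
n=n(c,z),\qquad \delta=z^4/n,\qquad N=\log(1/\delta)\sim c\sqrt z/\log z,\\
\gamma=\sqrt K/(\pi c),\qquad R_0=\gamma N^2\log N,\qquad S=K/(2R_0).
\end{gather*}
Then $zS\sim(\pi\sqrt K/c)\log z$. On $[z-1,z+2]$, the function $\rho=\rho_{\theta_{z+2}}$ has the law of $|Z_{v(x)}|^2/q(x)$, where $q(x)=u'(x)/u'(z)=e^{x-z}+o(1)$ and $v(x)=\int_x^{z+2}q$. On $[z,z+1]$ we have $q\le3$, and the image of this interval under $v$ contains $[5,6]$. Hence
\[
R=\int_z^{z+1}\frac{dx}{\rho(x)+\delta/3}
\]
stochastically dominates $H_\delta(5,6)$. By \eqref{p3},
\[
\prob(R\ge R_0)\ge z^{-1/2-\pi\sqrt K/(4c)-o(1)} .
\]
Let $A_z$ be the event that $R\ge R_0$ and $X$ stays in $(z+\frac32,z+D)$ during $[\theta_{z+2},\theta_{z+2}+S]$. Put $\omega=\pi/(D-\frac32)$ and $\psi(x)=x^{-\alpha/2}e^{x/2}\sin(\omega(x-z-\frac32))$. On $[z+\frac32,z+D]$, for large $z$,
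\[
x\psi''+(\alpha-x)\psi'=-\Bigl(\frac{(x-\alpha)^2}{4x}-\frac\alpha{2x}+\omega^2x\Bigr)\psi\ge-\bigl(\tfrac14+2\omega^2\bigr)z\,\psi .
\]
So for the diffusion started from $z+2$, the process $e^{(1/4+2\omega^2)zt}\psi(X_t)$, stopped at the exit from this interval, is a submartingale. Since $\psi$ vanishes at the ends and $\psi(z+2)\ge C^{-1}\max\psi$, the stay has probability at least $C^{-1}e^{-(1/4+2\omega^2)zS}$. By the strong Markov property,
\[
\prob(A_z)\ge z^{-1/2-(1/2+2\omega^2)\pi\sqrt K/c-o(1)} .
\]
As $\pi\sqrt K<c$, we can fix $D$ so large that $\prob(A_z)\ge1/z$ for large $z$. The event $A_z$ depends only on the path between $\theta_z$ and $\theta_{z+D}$. Thus the events $A_z$, $z\in\mathcal Z$, are independent, and infinitely many of them occur a.\,s. On $A_z$ take $T=\theta_{z+2}+S$. Then $z\le M_T\le z+D$, so $\log T=z+O(\log z)$ by Lemma~\ref{l:bulk}.

2. \emph{A polynomial kernel.} We use a kernel of Jackson type. Let $d$ be the largest odd integer not exceeding $n/(2z)$. The function $\sin(d\arcsin t)/(td)$ is an even polynomial $j(t)$ of degree $d-1$. It satisfies $j(t)\ge1/2$ for $|t|\le1/d$, and $|j(t)|\le1/16$ for $16/d\le|t|\le1$. Put $\zeta=32z/d$, and let $P$ be the multiple of $j(x/(2z))^{2z}$ with $\int_{-\zeta}^\zeta P=1$. Then $P\ge0$, $\deg P<n$, and
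\begin{equation}\label{ker}
P(x)\le d\,8^{-2z}\le e^{-3z},\qquad \zeta\le|x|\le2z .
\end{equation}
The probability that $|Z_v-Z_{v'}|^2>z\zeta$ for some $v,v'\in[0,7]$ with $|v-v'|\le3\zeta$ is at most $C\zeta^{-1}e^{-z/C}$. This is summable in $z$, and $z\zeta=o(\delta)$. Therefore a.\,s., as $z\to\infty$,
\begin{equation}\label{mod}
\rho(x')\le(1+o(1))(\rho(x)+\delta/3)\quad\text{for }x\in[z,z+1],\ |x'-x|\le\zeta .
\end{equation}

3. \emph{The test polynomial.} Consider the probability densities $g=\ind_{[z,z+1]}/(R(\rho+\delta/3))$ and $P_0=P\ind_{[-\zeta,\zeta]}$, and put
\[
f(x)=\int_0^xg*P,\qquad f_0(x)=\int_0^xg*P_0 .
\]
Then $f\in\Pol_n$. The function $f_0$ equals $0$ below $z-\zeta$ and $1$ above $z+1+\zeta$. On $A_z$ we have $\rho_T=\rho$ on the support of $f_0'$. By Jensen's inequality and \eqref{mod},
\[
\En_T(f_0)\le\frac12\int(g^2*P_0)\rho\le\frac{1+o(1)}2\int g^2(\rho+\delta/3)=\frac{1+o(1)}{2R}\le\frac{1+o(1)}{2R_0}.
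\]
The process $f_0(X_t)$ equals $1$ for a time at least $S$, where $S\to0$, and equals $0$ for a time tending to infinity. So $\V_T(f_0)\ge(1-o(1))S$.

By \eqref{ker}, $|f'-f_0'|\le e^{-3z}$ on $[0,z+D]$. Hence $\En_T(f-f_0)$ and $\V_T(f-f_0)$ are at most $e^{-z}$, which is negligible compared with $1/R_0$ and $S$. The square roots of both forms are seminorms, and therefore
\[
\frac{\En_T(f)}{\V_T(f)}\le\frac{1+o(1)}{2R_0S}=\frac{1+o(1)}K.\qedhere
\]
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{th:main}
Let $a,b,\sigma>0$. Let $n_T$ be a deterministic nondecreasing function with values in $\{1,2,\dots,\infty\}$, and put
\[
c=\limsup_{T\to\infty}\frac{\log n_T\cdot\log\log T}{\sqrt{\log T}}\in[0,\infty].
\]
Then almost surely
\[
\limsup_{T\to\infty}b_T^{(n_T)}=b,\qquad \liminf_{T\to\infty}b_T^{(n_T)}=b\min\Bigl\{1,\frac{\pi^2}{c^2}\Bigr\},
\]
and the same relations hold with $a$ in place of $b$. In particular, $(a_T^{(n_T)},b_T^{(n_T)})$ is strongly consistent if and only if $c\le\pi$.
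\end{thm}

\begin{proof}
A linear change of time does not alter $c$. By \eqref{scale} and the convergence of $\bar r_T$, it suffices to consider $\lambda_T=\lambda_T^{(n_T)}$. We have $\lambda_T\le\lambda_T^{(1)}\to1$ a.\,s. By Theorem~\ref{th:weak}, $\lambda_T\to1$ a.\,s.\ along some sequence of times. Thus $\limsup\lambda_T=1$.

1. Let $c<c'<\infty$ and $K>\max\{1,c'^2/\pi^2\}$. For large $k$ and $T\in[e^k,e^{k+1}]$ we have $n_T\le n:=n(c',k)$. Take $\eta$ from Lemma~\ref{l:top}, applied to $c'$ and $K$, and put $B=[x_-,x_+]$. Let $f\in\Pol_n$. Adding a constant, we may assume that $\int f_Bp=0$. By \eqref{b1}, $Te_B(f)=(1+o(1))\En_T(f;B)$. So \eqref{ends} gives
\begin{equation}\label{f1}
\int_Bf^2d\nu_T\le(1+o(1))\En_T(f;B).
\end{equation}
By \eqref{ends} and Lemma~\ref{l:bulk},
\[
f(x_+)^2\mu_T(x_+)\le Ce^kk^{-\eta}e_B(f)\cdot k^{\eta-1}\log k=o(1)\En_T(f).
\]
Together with Lemma~\ref{l:top}, this yields
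\begin{equation}\label{f2}
\int_{x_+}^\infty f^2d\nu_T\le K\En_T(f;[x_+,\infty))+o(1)\En_T(f).
\end{equation}
Expansion in Legendre polynomials gives $\max_{[0,1]}f^2\le(n+1)^2\int_0^1f^2$. With $\varepsilon=\frac12(n+1)^{-2}>x_-$, it follows that
\[
\max_{[0,1]}f^2\le2(n+1)^2\int_\varepsilon^1f^2\le Cn^{2+2\alpha}\int_Bf^2p\le Cn^{2+2\alpha}e_B(f).
\]
Since $n=e^{o(k)}$, \eqref{b1} implies
\begin{equation}\label{f3}
\int_0^{x_-}f^2d\nu_T\le Cn^{2+2\alpha}e^{-k/4}\En_T(f)=o(1)\En_T(f).
\end{equation}
Adding \eqref{f1}--\eqref{f3}, we get $\V_T(f)\le(K+o(1))\En_T(f)$, uniformly in $f$ and $T$. Hence $\liminf\lambda_T\ge1/K$ a.\,s. Letting $c'$ and $K$ decrease along sequences, we obtain $\liminf\lambda_T\ge\min\{1,\pi^2/c^2\}$. For $c=\infty$ this bound is trivial.

2. It remains to prove the opposite inequality for $c>\pi$. Let $0<c'<c$ and $0<K<c'^2/\pi^2$. There are $\varepsilon>0$ and times $T_j=e^{t_j}\to\infty$ such that $\log n_{T_j}\ge(1+2\varepsilon)c'\sqrt{t_j}/\log t_j$. Take $D$ from Lemma~\ref{l:bad}, applied to $c'$ and $K$. Let $\mathcal Z$ consist of the multiples of $D$ in the intervals $[(1+\varepsilon)t_j,(1+2\varepsilon)t_j]$. Then $\sum_{z\in\mathcal Z}1/z=\infty$.

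If $z$ lies in the $j$th interval and $j$ is large, the time $T$ provided by Lemma~\ref{l:bad} exceeds $T_j$. So $n_T\ge n_{T_j}\ge n(c',z)$, and $\lambda_T\le(1+o(1))/K$. Thus $\liminf\lambda_T\le1/K$ a.\,s. Letting $c'$ and $K$ increase along sequences completes the proof.
\end{proof}

\begin{remark}
Any fixed power of $\log T$ is an admissible number of moments. If $n_T=\lceil T^\varepsilon\rceil$ with $\varepsilon>0$, or if $n_T=\infty$, then both estimators have lower limit zero a.\,s., although they have the same normal limit law as $(\tilde a_T,\tilde b_T)$.
\end{remark}

\begin{remark}
Suppose that the model is parametrized by the speed of mean reversion $b$ and the long-term mean $a/b$. The estimator $a_T^{(n)}/b_T^{(n)}=\bar r_T$ of the mean does not depend on $n$ and is always strongly consistent. The threshold then concerns only the speed.
\end{remark}

\renewcommand{\refname}{\normalsize\normalfont BIBLIOGRAPHY}
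\end{document}
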